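# Rawlsian Individual Fairness in Online Bipartite Matching: Tight Ratios for Known I.I.D. Arrivals with Arbitrary Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Late arrivals in a matching market find fewer partners than early ones. Esmaeili et al. (2023) measure fairness to arriving individuals by the smallest expected utility of any round. They obtain competitive ratios $(\alpha/2,\beta/2,\gamma/2)$, with $\alpha+\beta+\gamma\le1$, for profit and for individual fairness on the two sides. We determine how far the factor $1/2$ can be raised when arrivals are i.i.d. with known, arbitrary rates, assignments always succeed, and the benchmark is the clairvoyant optimum. As the horizon grows, the best factor tends to an explicit constant $\Gamma\approx0.6422$. This is also the optimal ratio for online individual fairness alone. When all utilities equal one, we further determine the entire limiting trade-off among the three objectives. Our algorithms allow any arrival rates, while the matching hardness results use non-integral rates.

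## 1 Introduction

A rideshare platform that assigns its drivers quickly leaves little for the last riders of the evening. A platform that saves them neglects the first riders. Total utility does not register either problem, because a loss in one round can be made up in another.

Esmaeili et al. (2023) capture this issue in a model with three parties: an operator, an offline side and an online side. They identify an online individual with a round, and ask that the worst-off round do well in expectation. Their individual-fairness guarantee (their Theorem 4.3) comes from a reduction to time-varying arrivals and loses a factor of $1/2$. This loss is unavoidable for time-varying arrivals. It is also unavoidable against their linear program (LP), even for i.i.d. arrivals (Appendix A). Neither obstacle settles the i.i.d. problem against the clairvoyant optimum, which is the benchmark in the definition of the competitive ratio.

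We settle this problem for arbitrary rates and long horizons, keeping their assumption that assignments succeed. We give an algorithm that earns a fraction $\Gamma-o(1)\approx0.6422$ of the optimum *in every round*, and an instance on which no algorithm does better. To our knowledge, earlier results placed the answer between $1/2$ and about $0.7013$.

For unit utilities we find all achievable triples of ratios. The three parties can simultaneously be guaranteed about $0.682$, and no more. Insisting on the best possible profit ratio, about $0.821$, caps online individual fairness at $e^{2-e}\approx0.488$.

## 2 Related Work

Nanda et al. (2020) and Xu and Xu (2020) trade profit against fairness for one side. Esmaeili et al. (2023) treat both sides, and use conflicting utilities to bound the sum of the three ratios by one.

The minimum over rounds has been studied for a single offline vertex, beginning with Hill and Kennedy (1990). Halpern, Manohara, and Psomas (2026) show that its tight i.i.d. ratio is about $0.7059$. Their rule equalizes the rounds, and their hard instance combines a common value with a rare, very large one. Both features reappear here. Our results show that matching is strictly harder.

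For total utility, Dütting, Feldman, and Molina (2026) obtain the optimal unweighted ratio $1-e^{1-e}$, matching the bound of Chierichetti et al. (2025). With edge weights, Feldman and Molina (2026) place the ratio between approximately $0.7004$ and $0.7013$. Their upper bound applies to our objective, but their algorithm does not give a comparable guarantee: when requests are rare, its last round receives only about $0.3$ of the optimum.

We borrow several tools from these papers.

- The representation of the optimum by exponential capacities and the posterior policy of Section 5.2 are due to Dütting, Feldman, and Molina.
- Solving an LP with uniform capacities while retiring vertices, and analyzing it one capacity at a time, are due to Feldman and Molina.
- Our hard instance uses the soliton degree distribution (Luby 2002), which Chierichetti et al. used for online matching. It adds rare valuable requests, as in Huang, Shu, and Yan (2022).

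The new ingredients are an instance-dependent pace that protects every round, a bound on the posterior policy that holds at every instant, and hardness results that meet both guarantees.

## 3 Online Model & Optimization Objectives

A finite bipartite graph joins offline vertices $U$ to online types $V$. In each round $t\in[T]$, a type $v$ is drawn independently with known probability $p_v>0$. This is the **KIID** setting. The *rate* $n_v=Tp_v$ need not be an integer. Each arrival is immediately rejected or matched to an unmatched neighbor, and assignments always succeed.

Each edge has nonnegative utilities $w^O,w^U,w^V$ for the operator, the offline side and the online side. The objectives are:

- **Operator's Profit:** the expected total $w^O$-weight of the matching.
- **Offline Individual Fairness:** the minimum over $u\in U$ of the expected $w^U$-utility of $u$.
- **Online Individual Fairness:** the minimum over $t\in[T]$ of the expected $w^V$-utility of the arrival in round $t$.

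An instance has *unit utilities* if $w^O=w^U=w^V\equiv1$.

## 4 Main Results

**Performance Criterion:** Each objective is compared with its best value over randomized rules that see all arrivals in advance. Call these values $\mathrm{OPT}_O,\mathrm{OPT}_U,\mathrm{OPT}_V$. Let $\mathrm{OPT}(w)$ be the expected maximum $w$-weight of a matching. Then $\mathrm{OPT}_O=\mathrm{OPT}(w^O)$. Also $\mathrm{OPT}_V=\mathrm{OPT}(w^V)/T$, since a minimum is at most an average and symmetric tie-breaking equalizes the rounds.

Define $h(y)=y(1-\ln y)$, with $h(0)=0$. This function is increasing and concave on $[0,1]$. Define also

$$
\Gamma=\inf_{\kappa,L>0}\ \frac1{1+\kappa}\left(\kappa+\frac{L+e^{-L}}{e^\kappa+L(e^\kappa-1)/\kappa}\right),
\qquad \Gamma_T=\Big(1-\frac1{2\sqrt T}\Big)\Gamma. \tag{1}
$$

We prove $0.64\le\Gamma\le0.6423$ in Appendix B.4. Numerical minimization gives $\Gamma\approx0.6422$. All five theorems concern the model of Section 3.

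**Theorem 4.1.** *For every instance and all weights $w\ge0$, there is a parameter $\kappa$ for which $\mathrm{PACE}(w,\kappa)$ earns expected weight at least $\Gamma_T\,\mathrm{OPT}(w)/T$ in every round.*

**Theorem 4.2.** *For all $\alpha,\beta,\gamma\ge0$ with $\alpha+\beta+\gamma\le1$, some online algorithm has ratios $(\alpha\Gamma_T,\beta\Gamma_T,\gamma\Gamma_T)$ simultaneously for profit, offline individual fairness and online individual fairness.*

With unit utilities, the parties conflict much less. Let $\mathcal R$ be the set of $(\alpha,\beta,\gamma)\in[0,1]^3$ such that

$$
m:=\max\{\alpha,\beta,\gamma\}\le1-e^{1-e}\qquad\text{and}\qquad\gamma\le h(1-m).
$$

**Theorem 4.3.** *For unit utilities and every $(\alpha,\beta,\gamma)\in\mathcal R$, some online algorithm has ratios $(\alpha,\beta,\gamma)-o(1)$. The error tends to zero as $T\to\infty$, uniformly over instances.*

The next two theorems show that $\Gamma$ and $\mathcal R$ are optimal. Their instances have non-integral rates.

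**Theorem 4.4.** *For every $\varepsilon>0$ and all large $T$, there is an instance on which every online algorithm has ratio at most $\Gamma+\varepsilon$ for online individual fairness. Its utilities take two values and depend only on the arriving type.*

**Theorem 4.5.** *There is a sequence of unit-utility instances, one for each $T\ge2$, on which no triple in $[0,1]^3\setminus\mathcal R$ is achievable up to $o(1)$.*

Taking $\gamma$ close to one shows that no constant above $\Gamma$ can replace $\Gamma_T$ in Theorem 4.2. We do not claim that Theorem 4.2 describes the whole trade-off for general utilities, and we make no running-time claims.

## 5 Algorithms and Theoretical Guarantees

All proofs appear in Appendix B. Both algorithms use the following LP, with supplies $\lambda_v>0$ and capacities $z_u\ge0$:

$$
\mathrm{LP}(z)=\max\Big\{\sum_{uv}w_{uv}x_{uv}:\ x\ge0,\ \ \sum_u x_{uv}\le\lambda_v\ \ \forall v,\ \ \sum_v x_{uv}\le z_u\ \ \forall u\Big\}.
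$$

Let $Z=(Z_u)_{u\in U}$ be independent exponential variables of mean one. Let $P(w)$ be the expected maximum weight of a matching when the type counts are independent $\mathrm{Poisson}(\lambda_v)$ variables.

**Lemma 5.1.** *There is a Lipschitz, piecewise linear choice $X(z)$ of optimal solution such that:*

1. *each $X_{uv}$ is nondecreasing in $z_u$, and $X_u:=\sum_vX_{uv}$ is 1-Lipschitz in $z_u$;*
2. *$\mathbb E[\mathrm{LP}(Z)]=P(w)$;*
3. *if $\lambda_v=n_v$ for all $v$, then $|P(w)-\mathrm{OPT}(w)|\le\mathrm{OPT}(w)/(2\sqrt T)$.*

Part 2 is Theorem H.1 of Dütting, Feldman, and Molina (2026). The monotonicity in part 1 is Lemma 3.1 of Feldman and Molina (2026), and part 3 is standard. We include a short proof for completeness.

### 5.1 Individual Fairness for General Utilities:

Set $\lambda_v=n_v$. For $0\le\kappa<\Gamma/(1-\Gamma)$ and $\tau\in[0,1]$, define

$$
\theta=\Gamma-\kappa(1-\Gamma),\qquad q(\tau)=\theta e^{\kappa\tau},\qquad f(\tau)=1-\int_0^\tau q. \tag{2}
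$$

The algorithm will keep each offline vertex available with probability $f(\tau)$ after a fraction $\tau$ of the rounds.

**Lemma 5.2.** *For all $\tau\in[0,1]$, we have $f(\tau)\ge(1+\kappa)/4$ and $q(\tau)\le h(f(\tau))$.*

Write $f_t=f((t-1)/T)$ and $\varepsilon_t=1-f_{t+1}/f_t$.

> **Algorithm 1: $\mathrm{PACE}(w,\kappa)$**
>
> Start with the live set $D=U$. In round $t$:
>
> 1. Compute an optimal solution $x$ of $\mathrm{LP}(T\varepsilon_t\mathbf 1_D)$. Put $\pi_u=\sum_vx_{uv}/T\le\varepsilon_t$.
> 2. If type $v$ arrives, match it to $u$ with probability $x_{uv}/n_v$. Reject it with the remaining probability.
> 3. Independently mark each $u\in D$ with probability $(\varepsilon_t-\pi_u)/(1-\pi_u)$.
> 4. Remove the matched vertex and all marked vertices from $D$.

Removals are dependent, because a round makes at most one match. This dependence can only help. Let $D_t$ be the live set before round $t$, and let $U_f$ contain each vertex independently with probability $f$.

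**Lemma 5.3.** *For every $c\ge0$, we have $\mathbb E[\mathrm{LP}(c\mathbf 1_{D_t})]\ge\mathbb E[\mathrm{LP}(c\mathbf 1_{U_{f_t}})]$.*

Next we summarize the instance by a function of one variable.

**Lemma 5.4.** *There is a function $g:(0,1)\to[0,\infty)$ with $\int g=P(w)$ and the following property. If $0<f\le1$ and a measurable function $a$ satisfies $0\le a(s)\le\min\{1,f/s\}$ and $\int a\le fc$, then*

$$
\mathbb E[\mathrm{LP}(c\mathbf 1_{U_f})]\ge\int_0^1a(s)g(s)\,ds .
$$

The central step is that the one-parameter family (2) contains a suitable pace for every $g$.

**Lemma 5.5.** *For every $g\ge0$ with $\int_0^1 g=1$, there is a $\kappa\in[0,\Gamma/(1-\Gamma))$ such that each $\tau\in[0,1]$ admits a function $a$ with*

$$
0\le a(s)\le\min\{1,f(\tau)/s\},\qquad\int a=q(\tau),\qquad\int ag\ge\Gamma .
$$

The proof takes $\theta$ to be the measure of the smallest set carrying a fraction $\Gamma$ of $g$. Thus the algorithm starts slowly when the value is concentrated. Theorems 4.1 and 4.2 follow from these lemmas.

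### 5.2 Individual Fairness for Unit Utilities:

We first work with Poisson arrivals of rates $\lambda_v$ on $[0,1]$. Fix positive vertex weights $\mu_u$, and take $X$ from Lemma 5.1 with $w_{uv}=\mu_u$. We run the posterior policy of Dütting, Feldman, and Molina at a continuous speed $\sigma:[0,1]\to[0,1]$.

> **Algorithm 2: $\mathrm{SLOW}(\mu,\sigma)$**
>
> Maintain the unmatched set $F$ and levels $\ell\in\mathbb R_+^U$, initially $U$ and $0$. At time $\tau$:
>
> 1. Put $Y_{uv}=\mathbf 1[u\in F]\;\mathbb E[X_{uv}(\ell+Z'\mathbf 1_F)]$. The expectation is over a fresh copy $Z'$ of $Z$, and the product is coordinatewise.
> 2. Raise each $\ell_u$ at rate $\sigma(\tau)\sum_vY_{uv}$.
> 3. If type $v$ arrives, match it to $u$ with probability $\sigma(\tau)Y_{uv}/\lambda_v$.

The supply constraints make these probabilities valid. The levels are well defined because $X$ is Lipschitz. Fairness across rounds requires a guarantee at each instant, which the next lemma provides.

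**Lemma 5.6.** *Let $f(0)=1$ and $f'=-q$, where $q=\sigma h(f)$. Under $\mathrm{SLOW}(\mu,\sigma)$, the time at which $u$ is matched has density at least $q(\tau)\,\mathbb E[X_u(Z)]$ on $[0,1]$.*

Theorem 4.3 follows by choosing the speed and embedding the $T$ rounds in the Poisson process at a random offset.

## Appendix A: Online Matching Model Details

### A.1 Arrival Setting and Benchmark:

With time-varying arrivals, profit maximization contains the classical prophet inequality. The factor $1/2$ is therefore optimal in that setting.

For KIID arrivals, consider $T/k$ disjoint edges with unit utilities and rates $n_v=k$. Suppose every round is served with probability at least $r$. The last arrival then finds its neighbor free with probability at most $1-kr(T-1)/T$. Hence $r\le1/(k+1)+o(1)$.

For $k=1$, the LP of Esmaeili et al. serves every round with probability one. No analysis against that LP can therefore give a constant above $1/2$.

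### A.2 Integral Rates:

Esmaeili et al. assume integral rates in their KIID model, although their individual-fairness proof does not use this. Theorems 4.1–4.3 cover that case, while Theorems 4.4 and 4.5 do not.

The example above with $k=2$ has $\mathrm{OPT}_V\ge(1-e^{-2})/2$. The best long-horizon guarantee for online individual fairness with integral rates thus lies between $\Gamma$ and $0.772$. We leave its value open.

## Appendix B: Proofs

### B.1 Proofs for Lemma 5.1 and Section 5.1

**Proof of Lemma 5.1.** We use a spanning-tree volume computation in the style of Postnikov (2009).

Represent the slack variables by edges from every vertex to a new root. The bases of the LP are then the spanning trees of this graph. Perturb the weights so that all nonbasic reduced costs are nonzero. Make the perturbation small enough that every dual feasible basis is also dual feasible for $w$, and call these bases *good*.

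For every right-hand side, the perturbed optimum $X$ is unique and is optimal for $w$. It equals the basic solution of any feasible good tree. It is therefore continuous with finitely many linear pieces, and so it is Lipschitz. If a good tree has a strictly positive basic solution, it is the only feasible good tree.

*Part 1.* The flow on a vertex's parent edge is its capacity or supply minus the flows on its child edges. On each linear piece, therefore,

$$
\partial X_{uv}/\partial z_u=\mathbf 1[v\text{ is the parent of }u]. \tag{3}
$$

*Part 2.* The flow $X_{uv}$ vanishes at $z_u=0$, and the tail of $Z_u$ equals its density. Thus $\mathbb E X_{uv}(Z)=\mathbb E[(\partial X_{uv}/\partial z_u)(Z)]$. Almost surely no basic variable is zero, so exactly one good tree $B$ is feasible. By (3),

$$
\mathbb E[\mathrm{LP}(Z)]=\sum_{B\text{ good}}\Pr[B\text{ feasible}]\,W(B),
$$

where $W(B)$ is the total weight of the parent edges of offline vertices, with slack edges weighing zero.

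Fix $B$. Let $k_v$ be the number of children of type $v$, and call $v$ *top* if its parent is the root. Let $y_u$ be the flow on the parent edge of $u$, and let $s_v$ be the sum of $y_u$ over the children of $v$. Then

$$
z_u=y_u+\sum_{v\text{ child of }u}(\lambda_v-s_v).
$$

This change of variables is triangular with determinant one. Feasibility means $y\ge0$ and $s_v\le\lambda_v$ for all $v$. Integrating $e^{-\sum_u z_u}$ over this region gives

$$
\Pr[B\text{ feasible}]=\prod_{v\text{ not top}}\Pr[N_v=k_v]\prod_{v\text{ top}}\Pr[N_v\ge k_v],
$$

where the $N_v\sim\mathrm{Poisson}(\lambda_v)$ are independent. Let $\mathcal E_B$ be the event whose probability is on the right.

On $\mathcal E_B$, take unit capacities and supplies $N$. The basic solution of $B$ assigns each $u$ to its parent. It is feasible, so the maximum matching weight is $W(B)$.

Now add a small $\eta>0$ to every supply. A type's parent edge gains $\eta$ times the number of types in its subtree, and an offline vertex's parent edge stays close to one. The basic solution becomes strictly positive, so the events $\mathcal E_B$ of distinct good trees are disjoint. Their probabilities sum to one, which proves part 2.

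*Part 3.* Let $O_k$ be the expected optimum with $k$ arrivals. The sequence $O_k$ is nondecreasing. Deleting a random arrival shows that $O_k/k$ is nonincreasing. Hence

$$
\min\{1,k/T\}\,O_T\le O_k\le\max\{1,k/T\}\,O_T.
$$

For $N\sim\mathrm{Poisson}(T)$, we have $P(w)=\mathbb E O_N$ and $\mathbb E(N-T)^+=\mathbb E(T-N)^+\le\sqrt T/2$. ∎

**Proof of Lemma 5.2.** Since $\Gamma\le9/14$, we have $\theta\le(9-5\kappa)/14$. Expanding $\int_0^1e^{\kappa\tau}d\tau$ in powers of $\kappa$ gives

$$
f(1)\ge\frac5{14}+\sum_{k\ge1}\frac{(5k-4)\kappa^k}{14\,(k+1)!}.
$$

Consequently,

$$
28\Big(f(1)-\frac{1+\kappa}4\Big)\ge3-6\kappa+2\kappa^2+\tfrac{11}{12}\kappa^3+\tfrac4{15}\kappa^4 .
$$

This polynomial is convex for $\kappa\ge0$. At $0.85$, its value exceeds $0.047$ and its derivative lies in $(0,0.042)$. Its tangent there is positive on $[0,\infty)$, so $f(1)\ge(1+\kappa)/4$.

Next take $L=-\ln f(1)>0$ in (1), using continuity if $\kappa=0$. Since $\theta=(1+\kappa)\Gamma-\kappa$, we obtain

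$$
q(1)+L(1-f(1))\le L+f(1).
$$

This is $q(1)\le h(f(1))$. Both bounds extend to all $\tau$, because $f$ is decreasing and $q$ is nondecreasing. ∎

**Proof of Lemma 5.3.** We first recall why $\mathrm{LP}$ is submodular. By duality,

$$
\mathrm{LP}(z)=\min_{r\ge0}\Big\{z\cdot r+\sum_v\lambda_v\max_u(w_{uv}-r_u)^+\Big\}.
$$

Let $r,r'$ be minimizers for $z,z'$. Use $r\wedge r'$ for $z\vee z'$, and $r\vee r'$ for $z\wedge z'$. Comparing term by term gives $\mathrm{LP}(z\vee z')+\mathrm{LP}(z\wedge z')\le\mathrm{LP}(z)+\mathrm{LP}(z')$.

It now suffices to prove $\mathbb E\phi(D_t)\ge\mathbb E\phi(U_{f_t})$ for every submodular set function $\phi$. We use induction, with equality at $t=1$.

Condition on $D_t=D$, and let $R$ be the marked set. The function $\psi(S)=\mathbb E\phi(S\setminus R)$ is submodular. Let $R'$ contain each $u\in D$ independently with probability $\pi_u$, independently of $R$. At most one vertex is matched, so

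$$
\mathbb E[\phi(D_{t+1})\mid D]=\psi(D)-\sum_u\pi_u\big(\psi(D)-\psi(D-u)\big)\ge\mathbb E\psi(D\setminus R').
$$

The inequality holds because submodularity gives $\psi(D)-\psi(D\setminus R')\ge\sum_{u\in R'}(\psi(D)-\psi(D-u))$.

The right side equals $\tilde\phi(D):=\mathbb E\phi(D\cap U_{1-\varepsilon_t})$. This function is submodular in $D$. Applying the induction hypothesis to $\tilde\phi$ completes the step. ∎

**Proof of Lemma 5.4.** Let $X'_{uv}(y)$ be the right derivative of $X_{uv}$ in coordinate $u$, evaluated at $(y,Z_{-u})$. It is independent of $Z_u$. By Lemma 5.1, it is nonnegative and $\sum_vX'_{uv}(y)\le1$. Define

$$
g(e^{-y})=\sum_{uv}w_{uv}\,\mathbb E X'_{uv}(y).
$$

Then $\int_0^1g=\int_0^\infty e^{-y}g(e^{-y})\,dy=\mathbb E[\mathrm{LP}(Z)]=P(w)$.

Realize $U_f$ as $D=\{u:e^{-Z_u}<f\}$, so that $\Pr[u\in D,\ Z_u>y]=\min\{f,e^{-y}\}$. Put

$$
b(y)=\frac{a(e^{-y})\,e^{-y}}{\min\{f,e^{-y}\}}\in[0,1],\qquad
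\hat X_{uv}=\mathbf 1[u\in D]\int_0^{Z_u}b(y)X'_{uv}(y)\,dy .
$$

Since $\hat X\le X(Z)$, the flow $\hat X$ respects the supplies. For $u\in D$, independence gives

$$
\mathbb E\Big[\sum_v\hat X_{uv}\,\Big|\,D\Big]\le\frac1f\int_0^\infty b(y)\min\{f,e^{-y}\}\,dy=\frac1f\int_0^1a\le c .
$$

So $\mathbb E[\hat X\mid D]$ is feasible for $\mathrm{LP}(c\mathbf 1_D)$. Its expected weight is

$$
\int_0^\infty b(y)\min\{f,e^{-y}\}\,g(e^{-y})\,dy=\int_0^1ag.\qquad∎
$$

**Proof of Lemma 5.5.** Choose a set $S\subset(0,1)$ with $\int_Sg=\Gamma$ such that the values of $g$ on $S$ are at least its values outside $S$. Its measure $\theta$ lies in $(0,\Gamma]$. Set $\kappa=(\Gamma-\theta)/(1-\Gamma)$, in agreement with (2).

The function $q+\kappa f$ has derivative zero and equals $(1+\kappa)\Gamma$. Also $1-\theta=(1+\kappa)(1-\Gamma)$. Fix $\tau$ and abbreviate $f=f(\tau)$, $q=q(\tau)$. With $\Delta=(\Gamma-f)/(1-\Gamma)$, we have

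$$
q-f=(1+\kappa)(\Gamma-f)=(1-\theta)\Delta,\qquad f+\Delta=\frac{\Gamma(1-f)}{1-\Gamma}. \tag{4}
$$

*Case $f\ge\Gamma$.* Let $a=f$ on $S$ and $a=f+\Delta$ elsewhere. By (4), $0\le a\le f\le\min\{1,f/s\}$ and $\int a=q$. Moreover, $\int ag=f+\Delta(1-\Gamma)=\Gamma$.

*Case $f<\Gamma$.* Let $A=fe^{q/f-1}$ and $a(s)=\min\{A,f/s\}$. We have $f<q\le h(f)$ by (4) and Lemma 5.2, so $f<A\le1$. Thus $a$ satisfies the pointwise bound, and

$$
\int a=f+f\ln(A/f)=q .
$$

Using (4) and $f\ge(1+\kappa)/4$,

$$
\ln\frac Af=\frac{(1+\kappa)(\Gamma-f)}f\le4(\Gamma-f)\le\int_f^\Gamma\frac{dy}{y(1-y)}=\ln\frac{f+\Delta}f .
$$

Hence $0\le a-f\le\Delta$, while $\int(a-f)=(1-\theta)\Delta$. Among functions with these two properties, $\Delta\mathbf 1_{S^c}$ has the smallest integral against $g$, because $g$ is smallest on $S^c$. Therefore $\int ag\ge f+\Delta(1-\Gamma)=\Gamma$. ∎

**Proof of Theorem 4.1.** We may assume $P(w)>0$. Take $g$ from Lemma 5.4, and choose $\kappa$ by applying Lemma 5.5 to $g/P(w)$.

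Round $t$ earns $\mathbb E[\mathrm{LP}(T\varepsilon_t\mathbf 1_{D_t})]/T$ in expectation. Since $q$ is nondecreasing,

$$
f_t\cdot T\varepsilon_t=T(f_t-f_{t+1})\ge q\big((t-1)/T\big).
$$

By Lemmas 5.3–5.5, the round earns at least $\Gamma P(w)/T$. Part 3 of Lemma 5.1 finishes the proof. ∎

**Proof of Theorem 4.2.** Theorem 4.1 with $w^O$ and with $w^V$ gives ratio $\Gamma_T$ for profit and for online fairness, respectively.

For offline fairness, let $\mu$ be a distribution on $U$ and put $w_{uv}=\mu_uw^U_{uv}$. Then $\mathrm{OPT}(w)\ge\mathrm{OPT}_U$. By Theorem 4.1, some algorithm has $\mu$-average offline utility at least $\Gamma_T\mathrm{OPT}_U$. An instance has finitely many deterministic algorithms, so the minimax theorem gives one randomized algorithm that guarantees this utility to every $u$.

Before the first round, select one of these three algorithms with probabilities $\alpha$ for profit, $\beta$ for offline fairness and $\gamma$ for online fairness. With the remaining probability, reject all arrivals. The guarantees follow because utilities are nonnegative. ∎

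### B.2 Proofs for Section 5.2

**Proof of Lemma 5.6.** An unmatched vertex $u$ is matched with intensity $\ell_u'$. By memorylessness, $(F,\ell)$ has the same law as the process in which $u$ is matched when $\ell_u$ reaches a hidden threshold $Z_u$. In that process, the conditional law of $Z$ given the history is that of $\ell+Z'\mathbf 1_F$.

Let $\tau_u$ be the time at which $u$ is matched, and put $Y_u=\sum_vY_{uv}$. Then

$$
r(\tau):=\mathbb E[Y_u(\tau)]=\mathbb E\big[X_u(Z)\,\mathbf 1[\tau_u>\tau]\big],
$$

and $\tau_u$ has density $\sigma r$ on $[0,1]$.

Since $X_u(Z)\le Z_u$, we have $\ell_u'\le\sigma(1+\ell_u)$. The function $L=-\ln f$ satisfies $L'=\sigma(1+L)$ and $L(0)=0$. Hence $\ell_u\le L$. Whenever $u$ is matched, it follows that

$$
X_u(Z)\le Z_u=\ell_u(\tau_u)\le L(\tau_u).
$$

For $\tau<\tau'$, this gives $0\le r(\tau)-r(\tau')\le\int_\tau^{\tau'}L\sigma r$. So $r$ is Lipschitz and $r'\ge-L\sigma r$ almost everywhere.

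On the other hand, $(h\circ f)'=-L\sigma\,(h\circ f)$. The ratio $r/h(f)$ is therefore nondecreasing, and it starts at $\mathbb E X_u(Z)$. Thus $\sigma r\ge q\,\mathbb E X_u(Z)$. ∎

**Proof of Theorem 4.3.** *Choosing the speed.* For $Q\in[\gamma,1]$, solve $f'=-q$ with $q=\min\{Q,h(f)\}$ and $f(0)=1$. The value $1-f(1)$ is continuous in $Q$. It is at most $\gamma\le m$ when $Q=\gamma$, and it equals $1-e^{1-e}\ge m$ when $Q=1$.

Choose $Q$ with $1-f(1)=m$, and set $\sigma=q/h(f)$. Since $h(1-m)\ge\gamma$, we have

$$
\gamma\le q\le1,\qquad\int_0^1q=m.
$$

*The Poisson guarantee.* Put $K=\lceil T^{3/4}\rceil$, $\Lambda=T+K$ and $\lambda_v=\Lambda p_v$. Fix a strictly positive distribution $\mu$ on $U$. An optimal flow for positive vertex weights has no augmenting path, so $X(z)$ is also optimal for unit weights.

Apply Lemmas 5.1 and 5.6, noting that $P(w)$ is nondecreasing in the rates. For both $w\in\{\mathbf 1,\mu\}$, Algorithm 2 earns expected $w$-weight at rate at least

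$$
q(\tau)P(w)\ge q(\tau)\Big(1-\frac1{2\sqrt T}\Big)\mathrm{OPT}(w).
$$

*Embedding the rounds.* Generate a Poisson process of rate $\Lambda$ on $[0,1]$ and an independent uniform offset $J\in\{0,\dots,K-1\}$. Give point number $J+t$ the type of the real arrival in round $t$. Reject that arrival if the point does not exist. Give all other points independently simulated types.

Run Algorithm 2 on these points, executing only the matches of real arrivals. This is an online algorithm. The simulated run has the correct law and is independent of $J$.

Let $\eta=T^{2/3}$. Call a point at time $\tau$ *stray* if its number differs from $\Lambda\tau$ by at least $\eta$. By a Chernoff bound, the expected number of stray points is $e^{-\Omega(T^{1/3})}$. Types are independent of times, and the best edge of one arrival has expected weight at most $\mathrm{OPT}(w)$. So stray points earn at most $e^{-\Omega(T^{1/3})}\mathrm{OPT}(w)$ in expectation.

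Round $t$ is represented by a uniformly random point among those numbered $t,\dots,t+K-1$. These include all non-stray points with $\Lambda\tau\in[t+\eta,\,t+K-\eta]$. Hence round $t$ is served with probability at least

$$
\frac1K\left(\frac{K-2\eta}{\Lambda}\,\gamma\Big(1-\frac1{2\sqrt T}\Big)-e^{-\Omega(T^{1/3})}\right)\mathrm{OPT}(\mathbf 1)=(\gamma-o(1))\,\mathrm{OPT}_V .
$$

All non-stray points with $\Lambda\tau\in[K+\eta,\,T-\eta]$ are real. The real matches therefore have expected weight at least $(m-o(1))\mathrm{OPT}(w)$, for both $w=\mathbf 1$ and $w=\mu$. These errors do not depend on the instance or on $\mu$.

*Protecting every offline vertex.* The randomized algorithms that meet these profit and per-round guarantees form a compact convex set. For every strictly positive $\mu$, and by continuity for every distribution $\mu$, one of them has $\mu$-average offline utility at least $(m-o(1))\mathrm{OPT}_U$. By the minimax theorem, one of them guarantees this to every offline vertex. Since $m\ge\alpha,\beta$, the theorem follows. ∎

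### B.3 Proofs for Theorems 4.4 and 4.5

Take $n\ge2$ offline vertices. For each nonempty $S\subseteq U$, create an *ordinary* type with neighborhood $S$ and utility one. If $|S|=d$, give it rate

$$
\frac{n\rho_d}{\binom nd},\qquad\text{where }\rho_1=\frac1n\text{ and }\rho_d=\frac1{d(d-1)}\text{ for }2\le d\le n.
$$

These rates sum to $n$.

**Lemma B.1.** *The ordinary types adjacent to any given set of $k$ vertices have total rate at most $n\,h(k/n)$. In any instance with $T\ge n$ containing these types, the expected maximum matching of the ordinary arrivals has size $n-O(\sqrt n)$.*

*Proof.* Order $U$ arbitrarily. Let $b_i$ be the total rate of the types whose first neighbor is the $i$-th vertex, so that

$$
b_i=\sum_d n\rho_d\binom{n-i}{d-1}\Big/\binom nd .
$$

Then $b_n=1/n$. For $i<n$, Pascal's rule and the beta integral give

$$
b_i-b_{i+1}=\sum_j\frac{\binom{n-i-1}j}{(n-1)\binom{n-2}j}
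=\int_0^1\sum_j\binom{n-i-1}jy^j(1-y)^{n-2-j}\,dy=\frac1i .
$$

Thus $b_i=\sum_{j=i}^n1/j$. Placing the given $k$ vertices first, their adjacent types have total rate

$$
\sum_{i\le k}b_i=k\Big(1+\sum_{j=k+1}^n\frac1j\Big)\le n\,h(k/n).
$$

For the second claim, order $U$ by decreasing $Z_u$. Send each type's supply to its first neighbor, truncating at the capacities. This shows $\mathrm{LP}(Z)\ge\sum_i\min\{b_i,Z_{(i)}\}$, where $Z_{(i)}$ is the $i$-th largest coordinate.

The exponential order statistic $Z_{(i)}$ has mean exactly $b_i$ and variance $\sum_{j=i}^nj^{-2}\le2/i$. Hence

$$
\mathbb E[\mathrm{LP}(Z)]\ge n-\sum_{i=1}^n\tfrac12\sqrt{2/i}\ge n-\sqrt{2n}.
$$

Apply parts 2 and 3 of Lemma 5.1, giving all other types weight zero. ∎

Fix an online algorithm. In this subsection, $f_t$ is the expected fraction of free vertices before round $t$, and $nq_t/T$ is the probability of an ordinary match in that round. The arrival is independent of the free set. Lemma B.1 and Jensen's inequality therefore give

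$$
q_t\le h(f_t),\qquad f_{t+1}\le f_t-q_t/T,\qquad f_1=1. \tag{5}
$$

**Proof of Theorem 4.4.** Fix $\kappa,L>0$ for which the expression in (1) is below $\Gamma+\varepsilon/2$. Let $n=T-1$. For each $u$, add a *rare* type adjacent only to $u$, with rate $1/n$ and utility $\kappa n$. The rates now sum to $T$.

A clairvoyant rule can compute a maximum ordinary matching and then reassign every vertex whose rare type appeared. This displaces at most one ordinary match in expectation. Thus

$$
\mathrm{OPT}(w^V)\ge n-O(\sqrt n)+\kappa n^2(1-e^{-1/n})=(1+\kappa-o(1))\,n. \tag{6}
$$

Suppose an online algorithm gives every round expected utility at least $rn/T$. Rare types contribute at most $\kappa f_tn/T$ to round $t$. Hence $q_t\ge y_t:=r-\kappa f_t$. By (5),

$$
y_{t+1}\ge y_t+\kappa q_t/T\ge(1+\kappa/T)\,y_t .
$$

In words, each ordinary match reduces the later income from rare types, which forces still more ordinary matches. We obtain $y_T\ge My_1$, where $M=(1+\kappa/T)^{T-1}\to e^\kappa$.

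The tangent to $h$ at $e^{-L}$ gives

$$
y_T\le q_T\le h(f_T)\le e^{-L}+Lf_T .
$$

Substitute $f_T=1-(y_T-y_1)/\kappa$ and then $y_T\ge My_1$. Since $y_1=r-\kappa$, this yields

$$
r\le\kappa+\frac{L+e^{-L}}{M+L(M-1)/\kappa}.
$$

Together with (6), this bounds the ratio by $\Gamma+\varepsilon$ for all large $T$. ∎

**Proof of Theorem 4.5.** Use only the ordinary types, with $T=n$. By Lemma B.1 and symmetry, each of $\mathrm{OPT}_O/n$, $\mathrm{OPT}_U$ and $\mathrm{OPT}_V$ is $1-o(1)$.

Suppose $(\alpha,\beta,\gamma)$ is achieved up to $o(1)$, and let $m=\max\{\alpha,\beta,\gamma\}$. Let $m_n=1-f_{n+1}$ be the expected matched fraction. A minimum is at most an average, so $m\le m_n+o(1)$.

Here $f_t-f_{t+1}=q_t/n\le1/n$. Applying (5) to the last round gives

$$
\gamma\le h(f_n)+o(1)\le h(1-m)+o(1).
$$

It remains to recover the bound of Chierichetti et al. on $m$. Extend $h$ by $h(y)=1$ for $y>1$. By (5),

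$$
\int_{f_{t+1}}^{f_t}\frac{dy}{h(y+1/n)}\le\frac{q_t}{n\,h(f_t)}\le\frac1n .
$$

Sum over $t$ and compare with $\int_{e^{1-e}}^1dy/h(y)=1$. This gives $1-m_n+1/n\ge e^{1-e}$. Letting $n\to\infty$ shows that $(\alpha,\beta,\gamma)\in\mathcal R$. ∎

### B.4 Bounds on $\Gamma$

Substituting $\kappa=0.57$ and $L=0.893$ in (1) gives $\Gamma<0.6423<9/14$. This is the only bound on $\Gamma$ used above, apart from positivity.

For the lower bound, put

$$
\theta=0.64-0.36\kappa,\qquad q=\theta e^\kappa,\qquad f=1-\theta(e^\kappa-1)/\kappa.
$$

The expression in (1) is at least $0.64$ exactly when $q\le e^{-L}+Lf$. This is immediate if $\theta\le0$. Otherwise it suffices to show $q\le h(f)$.

The power series of $f$ in $\kappa$ has nonnegative coefficients, so $0.36\le f<1$. Maximizing over $\kappa$ gives $q\le0.36e^{7/9}<0.784<h(0.42)$. We may therefore assume $f\in[0.36,0.42]$. On this interval, concavity and a check of the endpoints give $h(f)\ge0.389+0.94f$.

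In the power series of $q+0.94(1-f)$, all coefficients from the quadratic one onward are negative. Truncating and rounding upward gives

$$
q+0.94(1-f)\le1.2416+0.2424\kappa-0.1084\kappa^2-0.104\kappa^3 .
$$

For $\kappa\ge0$, this cubic is maximized at $\kappa=0.6$, where it is below $1.326$. Hence $q<0.386+0.94f<h(f)$, and $\Gamma\ge0.64$. ∎
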